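\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ER}{Erd\H{o}s--R\'enyi}
\newcommand{\Kf}{\mathrm{Kf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Pr}{\operatorname{Prob}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fr}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\tor}[1]{\|#1\|_{\R/\Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}

\title{A local limit theorem at exponentially small scales\\ for the Kirchhoff index of dense \ER{} graphs}
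\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kirchhoff index of a graph adds up the effective resistances between all pairs of nodes. Boumal and Cheng showed that it concentrates for \ER{} graphs. We prove a converse, by asking how short an interval can be and still catch the index with a given probability. For $n$ nodes and an edge probability bounded away from 0 and 1, we show that the index follows an explicit Gaussian law on intervals as short as $e^{-cn}$. In particular, every single value has exponentially small probability. The exponent is optimal up to a factor of order $\log n$, because the Gaussian law fails on some intervals of length $n^{2-n}$. The proof splits the edges into two classes and passes back and forth between them, to show that the digits of the solution of a random Laplacian system are hard to predict.

\medskip\noindent
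Keywords: Kirchhoff index, effective resistance, \ER{} graphs, local limit theorem, anti-concentration, Littlewood--Offord theory, random symmetric matrices.
\end{abstract}

\section{Introduction}

Let $G$ be a simple graph on the nodes $1,\dots,n$, with adjacency matrix $A$ and Laplacian $L=\diag(A\one)-A$. Put a unit resistor on every edge. If $G$ is connected, the effective resistance between $i$ and $j$ is $(e_i-e_j)^\top L^\dagger(e_i-e_j)$, where $L^\dagger$ is the pseudoinverse of $L$. The sum over all pairs is the \emph{Kirchhoff index}~\cite{KR},
\[
\Kf(G)=n\trace(L^\dagger).
\]
For a disconnected graph one sets $\Kf(G)=\infty$. When positions are estimated from their differences along the edges of $G$, under i.i.d.\ Gaussian noise, the Cram\'er--Rao bound is proportional to this index.

With that application in mind, Boumal and Cheng~\cite{BC} studied the \ER{} graph with edge probability $p$. For $np\gg\log^6n$, they expanded $n\,\E\trace(L^\dagger)$ and proved that $\Kf(G)$ lies within $2.02\,p^{-2}\sqrt{\log(1/\epsilon)}$ of this value with probability at least $1-2\epsilon-o(1)$. Sylvester~\cite{Syl} obtained concentration near the connectivity threshold, and Ottolini and Steinerberger~\cite{OS} gave precise estimates of individual resistances for constant $p$. Central limit theorems are known for related hitting and meeting times~\cite{LT,BK}.

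These results leave open whether the index concentrates further, on a few values or a few very short intervals inside its window. For subgraph counts, local limit theorems answer such questions~\cite{GK,Ber,SS}. Those counts are integers of polynomial size, so only polynomially small scales are at stake. The Kirchhoff index is a ratio of integers with up to $O(n\log n)$ digits, and its law could have structure on far smaller scales.

We show that for dense graphs there is no such structure down to the scale $e^{-cn}$. We know of no earlier local limit theorem for $\Kf(G)$ at any scale. The nearest results concern the singularity of discrete symmetric matrices. Nguyen and Wood~\cite{NW} treat Laplacians of random graphs modulo large primes, with subexponential error bounds. For symmetric sign matrices, Campos, Jenssen, Michelen and Sahasrabudhe~\cite{CJMS} passed from subexponential to exponential bounds; see also~\cite{LYY}. We need exponential bounds for a matrix with a dependent diagonal, and for its inverse and squared inverse jointly. We obtain them by a different argument.

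Several ingredients are borrowed. At polynomial scales we use the decoupling method of~\cite{Ber,SS}. Our switching is a variant of the neighbor reshuffling in~\cite{NW}. We decouple a quadratic form as in~\cite{CTV} and reduce to showing that a vector has no arithmetic structure, as in~\cite{RV1}. The new step is an induction on scales that establishes this last property. It was inspired by alternating extraction in cryptography~\cite{DP}, and it contains a sampling argument in the spirit of Chang's lemma~\cite{Cha}.

\section{Contribution}

From now on, the edges of $G$ are present independently with probability $p=p_n$. Put $q=1-p$ and $d=np$. We work in the regime of~\cite[Example~1]{BC}.

\begin{assumption}\label{as}
There is a constant $0<p_0<1/2$ such that $p_0\le p\le1-p_0$.
\end{assumption}

The law of the index cannot be smooth at all scales, for an arithmetic reason.

\begin{lemma}\label{lem:gap}
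For any integer $k$, no graph on $n$ nodes has its Kirchhoff index in $(k,k+n^{2-n})$.
\end{lemma}

Let $\tilde A=A-\E A$ and $W=L-\E L=\diag(\tilde A\one)-\tilde A$. Define
\[
K=I+W/d=(L+p\one\one^\top)/d,\qquad F=p\,\Kf(G)+1 .
\]
If $G$ is connected, then $F=\trace(K^{-1})$. Let $\varphi$ be the normal density with mean $n+2q/p$ and variance $2q/p$. We first identify the law of $F$ at one polynomial scale.

\begin{lemma}\label{lem:poly}
Let $\ell_0=n^{-11}$. Under Assumption~\ref{as}, uniformly in $z\in\R$,
\[
\Pr[\,|F-z|\le\ell_0\,]=2\ell_0\big(\varphi(z)+O(n^{-2/5})\big).
\]
\end{lemma}

To go further, we switch edges at the last two nodes, $u=n-1$ and $v=n$. Split $V=\{1,\dots,n-2\}$ into sets $V^+,V^-$ whose sizes differ by at most one. Fix $\lfloor n/2\rfloor-1$ disjoint pairs $(i_k,j_k)\in V^+\times V^-$, and let $b_k=e_{i_k}-e_{j_k}$. Pair $k$ is \emph{active} if the edges between $\{i_k,j_k\}$ and $\{u,v\}$ are exactly $i_ku,j_kv$ or exactly $i_kv,j_ku$. We put $x_k=0$ in the first case and $x_k=1$ in the second. The \emph{pattern} $\Pi$ records which pairs are active, and the status of all other possible edges at $u$ or $v$. It is independent of the induced graph $G[V]$. Given $\Pi$ and $G[V]$, the $x_k$ are independent fair bits.

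Changing $x_k$ from 0 to 1 adds $b_k(e_u-e_v)^\top$ and its transpose to $L$. Thus, in the orthonormal basis $e_1,\dots,e_{n-2},(e_u+e_v)/\sqrt2,(e_u-e_v)/\sqrt2$,
\begin{equation}\label{eq:block}
K=\begin{pmatrix}B&y\\y^\top&a\end{pmatrix},\qquad y=y_0+\frac{\sqrt2}{d}\sum_kx_kb_k ,
\end{equation}
where $B\in\R^{(n-1)\times(n-1)}$, $y_0$ and $a$ depend only on $\Pi$ and $G[V]$.

Let $\delta=p_0^2/20$, let $R=2^r$ be a large constant, and let $C_0$ be the absolute constant in~\eqref{eq:norm} below. Let $\Omega$ be the event that
\[
\op{\tilde A}\le(C_0+2)\sqrt n\quad\text{and}\quad\op W\le d/R\qquad\text{for all values of the bits }x_k.
\]
Call $\xi\in\Z^{n-1}$ \emph{admissible} if
\begin{itemize}
\item it is supported on at most $\delta n/10$ nodes of $V$;
\item $\|\xi\|_\infty\le R$ and $\|\xi\|_2^2\ge\delta R^2n/200$;
\item each of $1,2,4,\dots,R/2$ equals $|\xi_i|$ for at least $\sqrt n$ nodes $i$ of $V^+$, and likewise for $V^-$.
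\end{itemize}
Write $[H]_\rho$ for a matrix $H$ rounded down entrywise to $\rho\Z$. If $H$ is $(n-1)\times2$, then $[H]_\rho$ leaves $R^{2n-2}$ possibilities for $[H]_{\rho/R}$. Our main lemma says that these cannot be narrowed down much.

\begin{lemma}\label{lem:digits}
Under Assumption~\ref{as}, there are arbitrarily large $R=2^r$ for which the following holds, with some $c_1=c_1(p_0,R)>0$ and all large $n$. Fix $\Pi$, an admissible $\xi$ and $\rho\in[e^{-c_1n},n^{-3}]$. Let $H=(B^{-1}\xi,\,B^{-2}\xi)$. If $\cL$ assigns to each matrix a list of at most $R^{(2-\delta)n}$ matrices, then
\[
\Pr\big[\,\Omega\text{ and }[H]_{\rho/R}\in\cL([H]_\rho)\,\big]\le e^{-c_1n}.
\]
\end{lemma}

Lemmas~\ref{lem:poly} and~\ref{lem:digits} lead to the main result. Let $Z_n$ be normal with mean and variance
\[
\mu_n=\frac np+\frac2{p^2}-\frac3p,\qquad s_n^2=\frac{2q}{p^3}.
\]
The mean is the one found in~\cite{BC}.

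\begin{theorem}[Local limit]\label{thm:llt}
Under Assumption~\ref{as}, there are $c>0$ and $n_0$, depending only on $p_0$, such that for all $n\ge n_0$ and every bounded interval $J$,
\[
\big|\Pr[\Kf(G)\in J]-\Pr[Z_n\in J]\big|\le n^{-1/3}|J|+e^{-cn}.
\]
\end{theorem}

This limits every concentration statement about the index, and is itself close to optimal.

\begin{theorem}[Lower bounds]\label{thm:low}
Under Assumption~\ref{as}, the following hold for some $c>0$ and all large $n$.
\begin{enumerate}
\item[(i)] Every interval $J$ has length $|J|\ge(1-o(1))\sqrt{2\pi}\,s_n\big(\Pr[\Kf(G)\in J]-e^{-cn}\big)$.
\item[(ii)] $q^{n-1}\le\max_{z\in(0,\infty]}\Pr[\Kf(G)=z]\le e^{-cn}$. The lower bound comes from $z=\infty$.
\item[(iii)] Theorem~\ref{thm:llt} is false if $e^{-cn}$ is replaced by $n^{-n}$.
\end{enumerate}
\end{theorem}

The next two examples use Theorem~\ref{thm:llt} at its coarsest and finest scales.

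\begin{example}[the best fluctuation bound]
Fix $p$ and $0<\epsilon<1/2$. The shortest interval that contains $\Kf(G)$ with probability at least $1-2\epsilon$ has half-length $z_\epsilon s_n+o(1)$, where $z_\epsilon$ is the upper $\epsilon$-quantile of the standard normal law. Now $z_\epsilon<\sqrt{2\log(1/\epsilon)}$, and the ratio tends to 1 as $\epsilon\to0$. So the constant $2.02$ of~\cite{BC} can be lowered to $2\sqrt{pq}$, and no smaller constant works for all $\epsilon$.
\end{example}

\begin{example}[prescribing the index]
Fix $1<\beta_1<\beta_2$. For large $n$, every real $z\in[\beta_1n,\beta_2n]$ is within $e^{-c'n}$ of the Kirchhoff index of some graph on $n$ nodes, where $c'=c'(\beta_1,\beta_2)>0$. Indeed, choose $p$ so that $\mu_n=z$. Then the interval of length $e^{-cn/2}$ centered at $z$ has positive probability.
\end{example}

We do not close the gap between $e^{-cn}$ and $n^{-n}$. We also do not treat vanishing $p$, since our proof needs a number of active pairs that is linear in $n$. The sections below prove the three lemmas and then the two theorems.

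\paragraph{Further notation}
Throughout, $n$ is large. Constants $C$ depend only on $p_0$, and never on $R$. Constants $c>0$ and the threshold on $n$ may also depend on $R$, which is eventually fixed in terms of $p_0$. We write $\ee(t)=e^{2\pi it}$, and $\tor t$ for the distance from $t$ to $\Z$. The Laplacian of a single edge $e=ij$ is $L_e=(e_i-e_j)(e_i-e_j)^\top$. By~\cite[Section~4.4]{Ver} and Hoeffding's inequality, for $t>0$,
\begin{equation}\label{eq:norm}
\Pr[\op{\tilde A}>C_0\sqrt n]\le e^{-n},\qquad \Pr[\op W>C_0\sqrt n+t]\le e^{-n}+2ne^{-2t^2/n}.
\end{equation}
Changing any set of bits $x_k$ moves $\tilde A$ and $W$ by at most $\sqrt{2n}$ in operator norm, so $\Pr[\Omega]\ge1-e^{-cn}$. We often use the following volume bound. In dimension at most $2n$, and for $\lambda\ge1$, an $\ell^1$ ball of radius $\lambda n\rho$ or a Euclidean ball of radius $\lambda\sqrt n\rho$ meets at most $(C\lambda)^{2n}$ cells of the grid of side $\rho$.

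\section{Proof of Lemma~\ref{lem:gap} about gaps}

Let $G$ be connected, with $T$ spanning trees. By Cramer's rule and the matrix-tree theorem, each effective resistance is a minor of $L$ divided by $T$. Hence $\Kf(G)-k$ is an integer multiple of $1/T$. Cayley's formula gives $T\le n^{n-2}$, and the lemma follows.

\section{Proof of Lemma~\ref{lem:poly} about polynomial scales}

We use a standard smoothing inequality, here and in Section~\ref{sec:main}.

\begin{lemma}\label{lem:smooth}
Let $Q$ be a real random variable and $\phi(t)=\E\,\ee(tQ)$. Let $0<T_0<T_1$, suppose that $\int_{T_0\le|t|\le T_1}|\phi|\le\varepsilon$, and put $f(z)=\int_{|t|\le T_0}\phi(t)\ee(-tz)\,dt$. Then, for every bounded interval $J$,
\[
\Big|\Pr[Q\in J]-\int_Jf\Big|\le\varepsilon|J|+\frac{2T_0+\varepsilon}{T_1}.
\]
\end{lemma}

\begin{proof}
Selberg's functions~\cite{Vaa} satisfy $S_-\le1_J\le S_+$ and $\int|S_\pm-1_J|=1/T_1$, and their Fourier transforms vanish outside $[-T_1,T_1]$. In $\E S_\pm(Q)=\int\widehat S_\pm\phi$, use $|\widehat S_\pm-\widehat{1_J}|\le1/T_1$ and $|\widehat{1_J}|\le|J|$.
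\end{proof}

Let $P_j=\trace((W/d)^j)$ and $P=\sum_{j=0}^{30}(-1)^jP_j$. Always $\op W\le2n$. By~\eqref{eq:norm}, $\op W\le\sqrt n\log n$ outside an event of superpolynomially small probability, and then $|F-P|\le n^{-12}$.

Let $\partial_e$ denote the value with the edge $e$ minus the value without it. Take distinct edges $f_1,\dots,f_k$, and let $W_0$ be the value of $W$ when they are absent. Then $d^j\partial_{f_1}\cdots\partial_{f_k}P_j$ is the sum of the traces of all words of length $j$ in $W_0,L_{f_1},\dots,L_{f_k}$ that use every $L_{f_i}$. It vanishes for $j<k$. Since $L_{f_i}$ has rank one and norm 2,
\begin{equation}\label{eq:der}
\|\partial_{f_1}\cdots\partial_{f_k}P_j\|_{L^2}\le Cn^{-k-1/2}\log n\qquad(k<j\le30).
\end{equation}

\paragraph{Low frequencies}
Write $P=n-P_1+\Gamma_0$. The Efron--Stein inequality and~\eqref{eq:der} give $\operatorname{Var}\Gamma_0\le Cn^{-1}\log^2n$. Since $\E P_2=2n(n-1)pq/d^2$ and $|P_j|\le n(\op W/d)^j$, we have $\E\Gamma_0=2q/p+O(n^{-1/2}\log^3n)$. Finally, $P_1=(2/d)\sum_{i<j}(A_{ij}-p)$ is a sum of i.i.d.\ terms of size $O(1/n)$, with variance $2q/p+O(1/n)$. Hence
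\begin{equation}\label{eq:lowfreq}
\E\,\ee(tP)=\int\ee(tz)\varphi(z)\,dz+O(n^{-1/2}\log^5n)\qquad(|t|\le\log^2n).
\end{equation}

\paragraph{High frequencies}
Let $\log^2n\le|t|\le n^{12}$. Let $k\ge1$ be the least integer with $|t|\le n^k/\log n$, so that $k\le13$. Put
\[
h=\Big\lceil\frac1{4k}\min\Big\{n,\Big(\frac{n^k}{|t|\log n}\Big)^{2/k}\Big\}\Big\rceil,\qquad \gamma=|t|h^{k/2}n^{-k},\qquad m=\lceil\gamma^{-2}\log^2n\rceil .
\]
Either $\gamma\asymp1/\log n$, or $k=1$ and $\gamma\asymp|t|/\sqrt n\le1/\log n$. In both cases $m=o(n)$, and $\gamma m^{k/2}$ is at most a power of $\log n$. Choose disjoint node sets $X,Y_1,\dots,Y_k$ with $|X|=m$ and $|Y_i|=h$.

Take an independent copy of the edges between $X$ and $Y_i$. Let $\Delta_i$ denote the value with the original edges minus the value with the copy. Applying the Cauchy--Schwarz inequality $k$ times gives
\[
|\E\,\ee(tP)|^{2^k}\le\E\,\ee(t\Delta_1\cdots\Delta_kP).
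\]
Let $f_i$ join $X$ to $Y_i$. For $k\ge2$, the trace of the product of the $L_{f_i}$, in any order, is 1 if the $f_i$ share their endpoint in $X$, and 0 otherwise. For $k=1$ it is 2. Therefore
\[
\Delta_1\cdots\Delta_kP=\sum_{w\in X}\Lambda_w+\Gamma,\qquad \Lambda_w=(-d)^{-k}\max(2,k!)\prod_{i=1}^k\eta_{w,i}.
\]
Here the $\eta_{w,i}$ are independent differences of two independent $\mathrm{Bin}(h,p)$ variables, and $\Gamma$ comes from the terms with $j>k$.

The variable $t\Lambda_w$ is symmetric, with second moment of order $\gamma^2$ and fourth moment $O(\gamma^4)$. So $|\E\,\ee(t\Lambda_w)|\le1-c\gamma^2$. The Efron--Stein inequality, applied once for each $\Delta_i$, and~\eqref{eq:der} give
\[
\|t\Gamma\|_{L^2}\le C|t|(mh)^{k/2}n^{-k-1/2}\log n\le n^{-1/4}.
\]
Fix $N$. The $L^N$ and $L^2$ norms of polynomials of bounded degree in our Bernoulli variables are comparable, by hypercontractivity~\cite[Chapter~10]{OD}. Replacing $\ee(t\Gamma)$ by its Taylor polynomial of degree $N-1$ thus costs $O_N(n^{-N/4})$. Expand that polynomial into monomials in the edge variables. The absolute values of the coefficients sum to $n^{O_N(1)}$. Each monomial is independent of all but $30N$ of the $\Lambda_w$, so its product with $\ee(t\sum_w\Lambda_w)$ has mean at most $(1-c\gamma^2)^{m-30N}\le e^{-c\log^2n}$ in modulus. As $N$ is arbitrary, $\E\,\ee(tP)$ is superpolynomially small, uniformly in this range.

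Apply Lemma~\ref{lem:smooth} to $P$, with $T_0=\log^2n$ and $T_1=n^{12}$. By~\eqref{eq:lowfreq}, $f=\varphi+O(n^{-1/2}\log^7n)$. Taking the intervals of half-length $\ell_0\pm n^{-12}$ around $z$ proves Lemma~\ref{lem:poly}.

\section{Proof of Lemma~\ref{lem:digits} about the digits of $H$}

Split $G[V]$ into two independent parts: $G_1$ holds the edges inside $V^+$ or inside $V^-$, and $G_2$ holds the edges between $V^+$ and $V^-$. Let $A_1,A_2$ be their adjacency matrices, padded with zeros to size $n-1$, and let $\tilde A_i=A_i-\E A_i$. Note that $\op{\tilde A_i}\le\op{\tilde A}$.

Say that a scale $\rho$ is \emph{$\varepsilon$-hidden from $G_i$} if
\[
\Pr\big[\,\Omega\text{ and }[H]_{\rho/R}\in\cL(G_i,[H]_\rho)\,\big]\le\varepsilon
\]
for every rule $\cL$ whose values are lists of at most $R^{(2-\delta)n}$ matrices. We show that one scale is hidden from $G_2$. We then show that if a scale is hidden from one part, a much smaller scale is hidden from the other, with the same list size. The second step rests on the following estimate.

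\paragraph{A small ball estimate}
The use of the Brascamp--Lieb inequality here follows~\cite{Ball,RV2}.

\begin{lemma}\label{lem:ball}
Let $\kappa\ge1$, $0<\theta\le1$, $0<\omega\le1/2$ and $1\le k\le\omega^4n$. Let $Z\in\R^{(n-1)\times k}$ have entries bounded by $\kappa$. Suppose that, after restriction to either of $V^+,V^-$, each column is at distance at least $\theta\sqrt n$ from the span of the previous ones. Then, for $i=1,2$ and every matrix $M$,
\[
\Pr\big[\fr{\tilde A_iZ-M}\le\kappa\omega n\sqrt k\,\big]\le(C_\kappa\omega/\theta)^{kn},
\]
where $C_\kappa$ depends only on $\kappa$ and $p_0$.
\end{lemma}

\begin{proof}
In this proof, constants may depend on $\kappa$. Let $z_j\in\R^k$ be the rows of $Z$, and let $\Sigma_Y=\sum_{j\in Y}z_jz_j^\top$. Let $S$ be any translate of $\sum_{j\in Y}\zeta_jz_j$, with independent Bernoulli$(p)$ variables $\zeta_j$. We claim that
\begin{equation}\label{eq:row}
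\E\exp\Big(-\frac{\pi\|S\|_2^2}{\omega^2n}\Big)\le\frac{(C\omega\sqrt n)^k}{\sqrt{\det\Sigma_Y}}.
\end{equation}
Let $\Gamma=\omega^2(\Sigma_Y+nI)$. The left side is at most $\E\exp(-\pi S^\top\Gamma^{-1}S)$. By Fourier inversion, this is at most
\[
\sqrt{\det\Gamma}\int_{\R^k}\prod_{j\in Y}\Phi(t^\top z_j)\prod_{l=1}^ke^{-\pi\omega^2nt_l^2}\,dt,\qquad \Phi(x)=\exp\big(-8pq\tor x^2-\pi\omega^2x^2\big).
\]
Also $\det\Gamma\le(\trace(\Gamma)/k)^k\le(C\omega^2n)^k$.

Ball's form of the Brascamp--Lieb inequality~\cite{Ball} is as follows. If nonzero vectors satisfy $\sum_jv_jv_j^\top=I_k$, and $w_j=\|v_j\|_2^2$, then for functions $\Phi_j\ge0$,
\[
\int_{\R^k}\prod_j\Phi_j(t^\top v_j)\,dt\le\prod_j\Big(\int_\R\Phi_j(\sqrt{w_j}\,x)^{1/w_j}dx\Big)^{w_j}.
\]
Put $\Sigma=\Sigma_Y+\omega^2nI$ and substitute $t\mapsto\Sigma^{-1/2}t$. The Jacobian is at most $(\det\Sigma_Y)^{-1/2}$. Apply the inequality to the nonzero vectors among $\Sigma^{-1/2}z_j$ and $\omega\sqrt n\,\Sigma^{-1/2}e_l$. The latter give one-dimensional integrals equal to 1. For the former, $w_j\le\kappa^2k/(\omega^2n)\le\kappa^2\omega^2$. The integrand is then $e^{-\pi\omega^2x^2}$ times a function of period $w_j^{-1/2}$ whose integral over a period is at most $C$. So the integral is at most $C(2+\sqrt{w_j}/\omega)\le C$. The weights sum to $k$, and~\eqref{eq:row} follows.

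By hypothesis, $\det\Sigma_{V^\pm}\ge(\theta^2n)^k$. Deleting $j$ from $Y$ multiplies $\det\Sigma_Y$ by $1-z_j^\top\Sigma_Y^{-1}z_j$, whose average over $j\in Y$ is $1-k/|Y|$. Deleting greedily, we can order each of $V^\pm$ so that, for $l\ge k$, its first $l$ nodes have determinant at least
\[
\binom lk\binom{|V^\pm|}k^{-1}(\theta^2n)^k\ge(\theta^2l/e)^k.
\]
For $k\le l<\lfloor n/2\rfloor-1$, assign to the node of rank $l+1$ on each side its possible edges to the first $l$ nodes of the same side (if $i=1$) or the other side (if $i=2$). Condition on all unassigned edges.

The function $\exp(-\pi\fr{\tilde A_iZ-M}^2/(\omega^2n))$ is a product over rows. Bound by 1 the factors of nodes with no assigned edges. The edges assigned to a node affect only its own row and rows of lower rank. So we may integrate them out in order of increasing rank, and~\eqref{eq:row} gives a factor $(C\omega/\theta)^k(n/l)^{k/2}$ each time. At least $n-2k-3$ rows are used. Since $\prod_{l\le n}(n/l)\le e^n$ and $\omega^{-2k-3}\le e^n$, the expectation is at most $(C\omega/\theta)^{kn}$. Markov's inequality finishes the proof.
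\end{proof}

\paragraph{The first scale}

\begin{lemma}\label{lem:base}
If $R$ is large enough, the scale $R/n$ is $e^{-cn}$-hidden from $G_2$.
\end{lemma}

\begin{proof}
Let $E=B-I$. On $\Omega$ we have $\op E\le1/R$. Moreover, $dE$ is a diagonal matrix of Frobenius norm at most $Cn$, plus a matrix of operator norm at most $C\sqrt n$. Hence $\|Ez\|_1\le C\|z\|_2$ and $\|Ez\|_2\le C\|z\|_\infty$ for all $z$. It follows that $\|E^j\xi\|_1\le CR^{3-j}$ for $j\ge2$. Up to an error of entrywise $\ell^1$ norm at most $C$,
\begin{equation}\label{eq:exp}
H=\big(\xi-E\xi+E^2\xi,\ \ \xi-2E\xi+3E^2\xi\big).
\end{equation}
Put $w=dE\xi$. By~\eqref{eq:exp}, each value of $[H]_{1/n}$ confines $(w,Ew)$ to an $\ell^1$ ball of radius $Cn$.

Let $h=\lceil r/p_0\rceil$. Choose the following disjoint subsets of $V^\pm$:
\begin{itemize}
\item $T^\pm$, made of $h$ nodes with $|\xi_j|=2^l$ for each $0\le l<r$;
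\item $Y^\pm$, made of $\lfloor\delta n/20\rfloor$ nodes with $\xi_j=0$;
\item $N^\pm$, made of all other nodes with $\xi_j=0$.
\end{itemize}
Then $N=N^+\cup N^-$ has at least $(1-\delta/4)n$ nodes. The possible edges between $N^\pm$ and $T^\pm$ are of the \emph{first kind}, and those between $N^\pm$ and $Y^\pm$ are of the \emph{second kind} (with matching signs). Condition on all other edges. This fixes $G_2$.

It also fixes $w_j=-\sum_l(A_{jl}-p)\xi_l$ for $j\in Y^\pm$. Before conditioning, these variables are independent, with variance at least $R^2n/C$ and summands bounded by $R$. By the central limit theorem and Hoeffding's inequality, we may assume the following at a cost of $e^{-cn}$. In each of $Y^\pm$, at least a quarter of the $w_j$ exceed $R\sqrt n/C$, and at least a quarter are below $-R\sqrt n/C$.

Adding an edge $ij$ changes $w$ by $(\xi_i-\xi_j)(e_i-e_j)$. So edges of the second kind do not affect $w$, and those of the first kind move it by at most $2hRn$ in $\ell^1$. By~\eqref{eq:exp}, on $\Omega$ the matrix $H$ stays in a fixed $\ell^1$ ball of radius $ChR$. Thus $[H]_{R/n}$ takes at most $(Ch)^{2n}$ values, and a rule proposes at most $(Ch)^{2n}R^{(2-\delta)n}$ candidates in all. For each candidate, the restriction of $(w,Ew)$ to $N$ must lie in one of $C^n$ unit cubes.

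Reveal the edges of the first kind. The $w_i$, $i\in N$, are independent. A Bernoulli$(p)$ variable can be sampled so that it is a fair bit with probability $2p_0$. With probability at least $1-r(1-2p_0)^h\ge1-1/R$, node $i$ gets a fair bit for each of the $r$ powers of two. These bits make $w_i$ uniform on $R$ points with unit spacing. So $w_i$ falls in a given unit interval with probability at most $C/R$.

Now reveal the edges of the second kind. For $i\in N^\pm$, the variables
\[
(Ew)_i=\text{constant}+\frac1d\sum_{j\in Y^\pm}A_{ij}(w_i-w_j)
\]
are independent. Each has at least $n/C$ coefficients of size at least $\lambda=R/(C\sqrt n)$. By the Kolmogorov--Rogozin inequality~\cite{Rog}, such a sum falls in a given interval of length $\lambda$ with probability at most $C/\sqrt n$. It therefore falls in a given unit interval with probability at most $C/R$.

Altogether, the rule succeeds with conditional probability at most
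\[
(Ch)^{2n}R^{(2-\delta)n}R^{-2|N|}\le(Ch^2R^{-\delta/2})^n .
\]
As $h=O(\log R)$, this is at most $e^{-n}$ for large $R$.
\end{proof}

\paragraph{From one scale to the next}
Say that $U\in\R^{(n-1)\times2}$ is \emph{$\theta$-far} from a subspace $\cV\subset\R^{n-1}$ if, for every unit vector $\beta\in\R^2$ and every $z\in\cV$, both restrictions of $U\beta-z$ to $V^+$ and $V^-$ have norm at least $\theta\sqrt n$. We fix a small absolute constant $\theta$, a negative power of two, with this property:
\begin{equation}\label{eq:count}
\parbox{0.85\linewidth}{if $\dim\cV\le n/16$, the matrices in $[0,1)^{(n-1)\times2}$ that are not $2\theta$-far from $\cV$ meet at most $\theta^{-1.9n}$ cells of side $\theta$.}
\end{equation}
To see that this is possible, choose the offending side $V^\pm$, then $\beta$ to precision $\theta$, and then the restriction of $z$ to precision $\theta\sqrt n$. There are at most $(C/\theta)^{n/16+1}$ choices. One coordinate of $\beta$ has modulus at least $1/\sqrt2$. Choose the cells of all entries except those on $V^\pm$ in the corresponding column. The remaining entries are then known up to Euclidean error $C\theta\sqrt n$, which leaves $C^n$ cells. The total is at most $C^n\theta^{-1.6n}$ with $C$ absolute, and~\eqref{eq:count} follows.

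From now on $R=\theta^{-j_0}$, where $j_0$ is a large integer.

\begin{lemma}\label{lem:step}
There is a constant $C_*$ such that the following holds for large $R$. Let $0<\rho\le1$ and $n^{-1/5}\le\eta\le1/R$ satisfy
\begin{equation}\label{eq:budget}
C_*\log(nR/\rho)\le(\eta/R)^4n .
\end{equation}
If $\rho$ is $\varepsilon$-hidden from one of $G_1,G_2$, then $\rho'=\eta\rho/\sqrt n$ is $(\varepsilon+2j_0e^{-n})$-hidden from the other.
\end{lemma}

\begin{proof}
Suppose that $\rho$ is hidden from $G_2$; in the other case, exchange the indices. Fix a rule $\cL$, and let $\mathcal S$ be the event that $\Omega$ holds and $[H]_{\rho'/R}\in\cL(G_1,[H]_{\rho'})$.

\medskip\noindent
\emph{Claim.} For each $s=\theta^j\rho$ with $0\le j<j_0$, there are subspaces $\cV_s(G_2,X)$ of dimension at most $n/16$ such that
\[
\Pr\big[\,\mathcal S\text{, and }(H-[H]_s)/s\text{ is $2\theta$-far from }\cV_s(G_2,[H]_s)\,\big]\le2e^{-n}.
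\]

The claim implies the lemma. Indeed, suppose that $\mathcal S$ holds and none of these $j_0$ events does. By~\eqref{eq:count}, for each $s$ the matrix $[H]_{\theta s}$ lies in a list of size $\theta^{-1.9n}$ determined by $(G_2,[H]_s)$. Composing the lists, $[H]_{\rho/R}$ lies in a list of size $R^{1.9n}\le R^{(2-\delta)n}$ determined by $(G_2,[H]_\rho)$. Together with $\Omega$, this has probability at most $\varepsilon$.

To prove the claim, put $\omega=\eta\rho/(Rs)\in[\eta/R,\eta]$ and $m=\lfloor\omega^4n/2\rfloor$. Note that $2m\le n/16$.

\medskip\noindent
\emph{Step 1: a short record of $G_2$.}
Define a linear map on pairs of columns by $\cM(g,h)=(Bg,Bh-g)$, so that $\cM H=(\xi,0)$. Let $\cM_0=\cM+\tilde A_2/d$, with $\tilde A_2$ acting on each column. Then $\cM_0$ depends on $G_2$ only through its degrees $A_2\one$. On $\Omega$, both $\cM_0$ and its inverse have norm at most 7.

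For $X\in(s\Z)^{(n-1)\times2}$ with entries bounded by $n$, define the \emph{record}
\[
\tau(G_2,X)=(X,\ A_2\one,\ A_2X).
\]
There are at most $(n/s)^{Cn}$ records. A record $\tau$ and the graph $G_1$ determine $\cM_0$ and $\cM X$. When $\cM_0$ is invertible, they therefore determine
\[
U=U(G_1,\tau)=s^{-1}\cM_0^{-1}\big((\xi,0)-\cM X\big).
\]
If $\tau=\tau(G_2,X)$, then $U'=(H-X)/s$ satisfies $\cM U'=\cM_0U$. Equivalently,
\begin{equation}\label{eq:id}
\tilde A_2U'=d\,\cM_0(U'-U).
\end{equation}
On $\Omega$, the entries of $H$ are $O(R\sqrt n)$, so we may take $X=[H]_s$. Then $U'$ has entries in $[0,1)$, and~\eqref{eq:id} gives
\begin{equation}\label{eq:close}
\fr{U'-U}\le C_1 .
\end{equation}
Let $\cA_\tau$ be the set of $G_1$ for which $\cM_0$ and its inverse have norm at most 7 and the entries of $U(G_1,\tau)$ are bounded by $C_1+1$. On $\Omega$, we have $G_1\in\cA_{\tau(G_2,[H]_s)}$.

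These sets overlap little. Fix $G_2$ with $\op{\tilde A_2}\le(C_0+2)\sqrt n$. If $G_1\in\cA_{\tau(G_2,X)}$, then $\cM$ has an inverse of norm at most 8, so $\fr{H-X}\le Cs\sqrt n$. For a given $G_1$, this leaves at most $C_2^n$ values of $X$. Hence
\begin{equation}\label{eq:overlap}
\sum_X\Pr\nolimits_{G_1}\big[G_1\in\cA_{\tau(G_2,X)}\big]\le C_2^n .
\end{equation}

\medskip\noindent
\emph{Step 2: a successful rule predicts $\tilde A_2U$.}
Suppose that $\mathcal S$ holds, and let $\tau=\tau(G_2,[H]_s)$. By~\eqref{eq:close}, $H$ is within $C_1s$ of $X+sU$. Since $\rho'=R\omega s/\sqrt n$ and $R\omega\le1$, the pair $(G_1,\tau)$ leaves at most $(C/(R\omega))^{2n}$ values for $[H]_{\rho'}$. Apply $\cL$ to each of them. One of the resulting candidates equals $[H]_{\rho'/R}$, and so locates $U'$ within $\sqrt2\,\omega$. By~\eqref{eq:id}, it locates $\tilde A_2U'$ within $C\omega n$. Also $\fr{\tilde A_2(U'-U)}\le C\sqrt n\le\omega n$.

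This construction gives, for every $\tau$ and $G_1\in\cA_\tau$, a list $\cL'(G_1,\tau)$ of at most $C^n\omega^{-2n}R^{-\delta n}$ matrices. Say that a graph $G_2$ \emph{fits} $(G_1,\tau)$ if $\tilde A_2U(G_1,\tau)$ is within Frobenius distance $C_3\omega n$ of this list. The definition does not require $\tau$ to be a record of $G_2$. For a suitable $C_3$, we have shown that on $\mathcal S$ the graph $G_2$ fits $(G_1,\tau(G_2,[H]_s))$.

\medskip\noindent
\emph{Step 3: predictable inputs lie near a subspace.}
Let $\varepsilon_0=(eC_2)^{-n}$, and let $\cA_\tau$ be nonempty. Call $G_2$ \emph{exceptional for $\tau$} if, for every subspace $\cV$ of dimension at most $2m$,
\begin{equation}\label{eq:exc}
\Pr\nolimits_{G_1}\big[\,G_2\text{ fits }(G_1,\tau)\text{ and }U(G_1,\tau)\text{ is $\theta$-far from }\cV\ \big|\ G_1\in\cA_\tau\big]>\varepsilon_0 .
\end{equation}
Independently of $G_2$, draw $m$ independent copies of $G_1$ conditioned on $\cA_\tau$. Let $U_1,\dots,U_m$ be their matrices. Consider the event that $G_2$ fits all $m$ copies and that each $U_i$ is $\theta$-far from the span of the columns of $U_1,\dots,U_{i-1}$.

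Given an exceptional $G_2$, this event has probability at least $\varepsilon_0^m$. Now fix instead copies with the stated farness. Lemma~\ref{lem:ball} applies to $Z=(U_1,\dots,U_m)$ with $k=2m$. A union bound over the $m$ lists yields
\[
\Pr[G_2\text{ is exceptional for }\tau]\le\varepsilon_0^{-m}\big(C^n\omega^{-2n}R^{-\delta n}\big)^m(C\omega/\theta)^{2mn}\le(CR^{-\delta})^{mn}.
\]
The powers of $\omega$ have cancelled, and $C$ does not depend on $R$. So the bound is at most $e^{-mn}$ for large $R$. By~\eqref{eq:budget}, $G_2$ is exceptional for some record with probability at most $(n/s)^{Cn}e^{-mn}\le e^{-n}$.

For all other $G_2$, let $\cV_s(G_2,X)$ be a subspace that violates~\eqref{eq:exc} for $\tau=\tau(G_2,X)$. In the remaining cases, take the zero subspace. Suppose that the event in the claim occurs for a non-exceptional $G_2$, and let $X=[H]_s$. Then $G_1\in\cA_\tau$, and $G_2$ fits $(G_1,\tau)$. By~\eqref{eq:close}, $U$ is $\theta$-far from $\cV_s(G_2,X)$. Summing over $X$ and using~\eqref{eq:overlap}, this has probability at most $\varepsilon_0C_2^n=e^{-n}$ given $G_2$. The claim follows.
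\end{proof}

\paragraph{Reaching every scale}
Start from Lemma~\ref{lem:base}, and apply Lemma~\ref{lem:step} three times with the same $\eta\in[n^{-1/5},1/R]$. Condition~\eqref{eq:budget} holds for large $n$. So every scale in $[Rn^{-3.1},R^{-2}n^{-2.5}]$ is $e^{-cn}$-hidden from $G_1$. The ratio of these endpoints exceeds $R\sqrt n$. Every smaller scale is therefore reached from this interval by repeated division by $R\sqrt n$, which is Lemma~\ref{lem:step} with $\eta=1/R$. For small $c_1$, condition~\eqref{eq:budget} holds down to $e^{-c_1n}$, and fewer than $n$ steps are needed. Each adds $2j_0e^{-n}$ to the error. Decreasing $c_1$ if necessary proves Lemma~\ref{lem:digits}.

\section{Proof of Theorem~\ref{thm:llt} about the local limit}\label{sec:main}

Each pair is active with probability $2p^2q^2\ge10\delta$, independently. So at least $3\delta n$ pairs are active, with probability at least $1-e^{-cn}$. For each such pattern, fix disjoint sets $S_1,S_2$ of active pairs, of sizes $\lfloor\delta n/20\rfloor$ and $\lceil2\delta n\rceil$.

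\paragraph{Distance to the integers}
For $\alpha>0$ and $|\sigma|\le5$, define
\[
\nu_{\alpha,\sigma}(\xi)=\Big(\sum_{k\in S_2}\tor{\alpha\,b_k^\top(B^{-2}+\sigma B^{-1})\xi}^2\Big)^{1/2}.
\]
This function is subadditive in $\xi$. Let $\xi$ be admissible, $n^3\le\alpha\le e^{c_1n/4}$ and $\rho=1/\alpha$. Given $[H]_\rho$, we count the values of $[H]_{\rho/R}$ compatible with $\nu_{\alpha,\sigma}(\xi)\le\sqrt n/R$.

Choose all entries except those of the second column in the rows $i_k$, $k\in S_2$. There are at most $R^{2n-2\delta n}$ choices. The numbers in the definition of $\nu$ are known up to $O(1)$, so there are $C^n$ choices for their nearest integers. The remaining entries of $H$ are then known up to Euclidean error $C\sqrt n\rho/R$, which leaves $C^n$ choices. We now fix $R$ as in Lemma~\ref{lem:digits}, large enough that the total is at most $R^{(2-\delta)n}$. The lemma gives
\[
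\Pr\big[\,\Omega\text{ and }\nu_{\alpha,\sigma}(\xi)\le\sqrt n/R\ \big|\ \Pi\,\big]\le e^{-c_1n}.
\]
Take a net of spacing $n^{-2}$ in $\alpha$ and $n^{-2}e^{-c_1n/4}$ in $\sigma$. It has $O(n^4e^{c_1n/2})$ points. On $\Omega$, moving to the nearest point changes $\nu$ by $o(1)$. So, except with conditional probability $e^{-c_1n/3}$, either $\Omega$ fails or
\begin{equation}\label{eq:far}
\nu_{\alpha,\sigma}(\xi)\ge\frac{\sqrt n}{2R}\qquad\text{for all }\alpha\in[n^3,e^{c_1n/4}]\text{ and }|\sigma|\le5 .
\end{equation}

Let $\xi_0,\dots,\xi_{r-1}$ be independent copies of the vector $\sum_{k\in S_1}(x_k'-x_k'')b_k$, where $x_k',x_k''$ are new fair bits. Put $\xi_*=\sum_{l<r}2^l\xi_l$. The coefficients of the $b_k$ in $\xi_*$ are i.i.d.\ and bounded by $R$. They have variance $(R^2-1)/6$ and take each value $1,2,4,\dots,R/2$ with positive probability. By Hoeffding's inequality, $\xi_*$ is admissible with probability at least $1-e^{-cn}$.

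Call $(\Pi,G[V])$ \emph{good} if at least $3\delta n$ pairs are active, $\Omega$ holds, and $\xi_*$ violates~\eqref{eq:far} with conditional probability at most $e^{-c_2n}$. By Fubini's theorem and Markov's inequality, for small $c_2>0$, $(\Pi,G[V])$ is good with probability at least $1-e^{-c_2n}$.

\paragraph{Level sets are quadrics}
Condition on a good $(\Pi,G[V])$, so that only the bits $x$ are random. By~\eqref{eq:block},
\[
F=\trace(B^{-1})+\frac{1+y^\top B^{-2}y}{D(x)},\qquad D(x)=a-y^\top B^{-1}y .
\]
Since $1/D(x)$ is a diagonal entry of $K^{-1}$, we have $1/2\le D(x)\le3/2$. Also $\|y\|_2\le1/2$ and $\|y-y_0\|_2=O(n^{-1/2})$. Hence the fraction lies in $[0,4]$, and
\begin{equation}\label{eq:den}
D(x)=D(0)\big(1+O(n^{-1/2})\big)\qquad\text{for all }x .
\end{equation}
Fix $z\in\R$ and let $\sigma=z-\trace(B^{-1})$. If $|\sigma|>5$, then $|F-z|>1$ for all $x$. Otherwise, write
\[
F-z=\frac{Q(x)}{D(x)},\qquad Q(x)=1-\sigma a+y^\top(B^{-2}+\sigma B^{-1})y .
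\]

Let $\phi(t)=\E_x\,\ee(tQ)$ and $\alpha=4|t|/d^2$. Apply the Cauchy--Schwarz inequality, with two copies $x',x''$ of the bits in $S_1$. The difference of the two values of $Q$ is affine in the other bits, and the coefficient of $x_k$ is $4d^{-2}b_k^\top(B^{-2}+\sigma B^{-1})\xi_0$. As $|\cos\pi w|\le\exp(-\tor w^2)$, we get $|\phi(t)|^2\le\E\exp(-\nu_{\alpha,\sigma}(\xi_0)^2)$. Subadditivity gives $\nu_{\alpha,\sigma}(\xi_*)^2\le R^2\sum_l\nu_{\alpha,\sigma}(\xi_l)^2$. So, for $n^5\le|t|\le e^{c_1n/4}$,
\[
|\phi(t)|^{2r}\le\E\exp\big(-\nu_{\alpha,\sigma}(\xi_*)^2/R^2\big)\le e^{-n/(4R^4)}+e^{-c_2n}.
\]
Thus $|\phi(t)|\le e^{-2c_3n}$ in this range, for some $0<c_3\le\min(c_1/4,c_2)$.

\paragraph{Comparing two scales}
Apply Lemma~\ref{lem:smooth} to $Q$, with $T_0=n^5$ and $T_1=e^{c_3n}$. Its function $f$ satisfies $|f'|\le2\pi n^{10}$. Put $\ell_1=e^{-c_3n/2}$. We obtain
\[
\Pr\nolimits_x[\,|Q|\le\ell\,]=2\ell\big(f(0)+O(1/n)\big)\qquad(\ell_1/4\le\ell\le4\ell_0).
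\]
By~\eqref{eq:den}, the event $|F-z|\le\ell$ is sandwiched between the events $|Q|\le\ell D(0)(1\pm Cn^{-1/2})$. Using this for $\ell=\ell_0$ and $\ell=\ell_1$ gives
\[
\frac{\Pr_x[\,|F-z|\le\ell_1\,]}{2\ell_1}=\big(1+O(n^{-1/2})\big)\frac{\Pr_x[\,|F-z|\le\ell_0\,]}{2\ell_0}+O(1/n).
\]
This also holds when $|\sigma|>5$, since both probabilities then vanish.

Average over $(\Pi,G[V])$. The values that are not good contribute at most $e^{-c_2n}/\ell_1$ to either side. By Lemma~\ref{lem:poly}, uniformly in $z$,
\[
\Pr[\,|F-z|\le\ell_1\,]=2\ell_1\big(\varphi(z)+O(n^{-2/5})\big).
\]
Given an interval $J$, integrate this over $J$ enlarged by $\ell_1$ at both ends, and over $J$ shrunk by $\ell_1$ at both ends. The two integrals bound $2\ell_1\Pr[F\in J]$ from above and below. Hence
\[
\Big|\Pr[F\in J]-\int_J\varphi\Big|\le Cn^{-2/5}|J|+C\ell_1 .
\]
The map $F\mapsto(F-1)/p$ sends $F$ to $\Kf(G)$, and $\varphi$ to the density of $Z_n$. This proves the theorem.

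\section{Proof of Theorem~\ref{thm:low} about the lower bounds}

The density of $Z_n$ is at most $1/(\sqrt{2\pi}s_n)$, and $s_n$ is bounded away from 0 and $\infty$. So (i) follows from Theorem~\ref{thm:llt}.

For (ii), take $J=\{z\}$ when $z$ is finite. If $\Kf(G)=\infty$, then $K$ is singular and $\op W\ge d$, which has probability at most $e^{-cn}$ by~\eqref{eq:norm}. On the other hand, node 1 is isolated with probability $q^{n-1}$.

For (iii), let $k=\lfloor\mu_n\rfloor$ and $J=(k,k+n^{2-n})$. By Lemma~\ref{lem:gap}, $\Pr[\Kf(G)\in J]=0$. But $\Pr[Z_n\in J]\ge c|J|$, which exceeds $n^{-1/3}|J|+n^{-n}$ for large $n$.

\end{document}
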